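# COUPLING WIDTH AND UNTIED EQUIVARIANCE IN SHALLOW NETWORKS WITH MIXED ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An activation is uncoupling if its intrinsic symmetries account for every linear dependency between its neurons. This property makes shallow networks identifiable and forces the equivariant ones to tie their weights. We ask whether it survives when the activation is itself a small network, a mixture of $k$ units of GELU, SiLU, Softplus, Tanh or Sigmoid. We prove that such a mixture is uncoupling exactly when it has a reflection symmetry of its own. The failure is typically very remote. For almost every mixture, the shortest dependency involves $N$ neurons with $\log_2\log_2N=2k+O(\log k)$, and $N>10^{1000}$ already for $k=20$. Equivariance has a threshold of the same order. Below it, all almost canonical equivariant networks are layerwise. Beyond it, some equivariant functions have no narrowest network that is layerwise or exotic. Finally, we show that for smooth activations, mixing is the only way to lose uncoupling apart from dependencies among neurons with positive weights.

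---

Equivariance is usually built into a network by tying its weights. Whether there is any other way depends on the activation, and Anonymous (2026) isolated the relevant property. We write $f\equiv g$ when $f-g$ is affine.

**Definition 0.1.** Let $\sigma:\mathbb R\to\mathbb R$ be non-affine. Its *intrinsic symmetry group* $\Gamma_\sigma$ consists of the invertible affine maps $\gamma$ with $\sigma\circ\gamma\equiv\chi\sigma$ for some constant $\chi$. Two non-constant affine functions $\ell,\ell':\mathbb R^m\to\mathbb R$ are *separated* if $\ell'\ne\gamma\circ\ell$ for all $\gamma\in\Gamma_\sigma$. A *relation of width* $n\ge1$ is an identity
$$\sum_{i=1}^n a_i\,\sigma\circ\ell_i\equiv0$$
with all $a_i\neq0$ and pairwise separated $\ell_i$, in any dimension $m$. The *coupling width* $N(\sigma)$ is the least width of a relation. We call $\sigma$ *uncoupling* if there is none, and then put $N(\sigma)=\infty$.

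A shallow network $f(x)=A\sigma(Wx+b)+Cx+d$ of width $n$ is *almost canonical* if $A$ has no zero column and the pre-activations are non-constant and pairwise separated. It is *equivariant* if $f(\rho_{\rm in}(g)x)=\rho_{\rm out}(g)f(x)$ for given representations of a group $G$. For uncoupling $\sigma$, Anonymous (2026, Theorem 2.1) proved that every such network is weight-tied through a homomorphism $G\to\Gamma_\sigma\wr S_n$, in either a layerwise or an exotic way. When $\Gamma_\sigma$ is trivial only the *layerwise* case remains: for some permutation representation $\pi$,
$$\begin{gathered}W\rho_{\rm in}(g)=\pi(g)W,\qquad b=\pi(g)b,\qquad A\pi(g)=\rho_{\rm out}(g)A,\\ C\rho_{\rm in}(g)=\rho_{\rm out}(g)C,\qquad d=\rho_{\rm out}(g)d.\end{gathered}\tag{1}$$

The same paper shows that the common activations are uncoupling and that affine shifts preserve the property. It also suggests a width-limited version of uncoupling in order to accommodate polynomials. We ask what happens when several copies of an uncoupling activation are added together, as is done in trainable activations (Apicella et al., 2019; Scardapane et al., 2019). Such a sum typically has no intrinsic symmetry left, so one might expect it to be more rigid than its ingredient.

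**Example 0.2 (An untied even network).** Let $\tau=\mathrm{GELU}$ and $\sigma(t)=\tau(t)+\tau(2t+1)$. Since $\tau$ is uncoupling, an intrinsic symmetry of $\sigma$ must fix both $0$ and $-1/2$, so $\Gamma_\sigma$ is trivial. However,
$$\sigma(t)+\sigma(2t)+\sigma(2t-1)=\tau(t)+\tau(2t)+\sum_\pm\tau(2t\pm1)+\sum_\pm\tau(4t\pm1).$$
As $\tau(t)-\tau(-t)=t$, subtracting $15t/2$ gives an even function. The three weights on the left are positive, so (1) fails.

This example relies on an arithmetic coincidence. We will see that removing every coincidence only postpones the phenomenon, and we determine by how much.

Independence of neurons has been studied since Sussmann (1992), Albertini et al. (1993) and Kůrková & Kainen (1994). The closest earlier work is by Vlačić & Bölcskei (2021), who construct special Tanh-type activations with arbitrarily complicated relations. In the other direction, once the architecture is fixed, identifiability results hold for generic analytic activations on bounded parameter sets (Zhang, 2024) and for general polynomials of large degree (Kohn et al., 2026). Theiss et al. (2026) catalogue the parameter symmetries caused by even-linear and constant-odd activations, and Example 0.2 is of neither type. Agrawal & Ostrowski (2022) and Shahverdi et al. (2026) derive weight tying from identifiability. We know of no earlier result showing that relations are unavoidable for generic mixtures, or estimating their width.

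**Definition 0.3.** A *$k$-mixture* of $\tau$ is an activation
$$\sigma(t)=\sum_{j=1}^k c_j\,\tau(\alpha_jt+\beta_j),\tag{2}$$
with all $c_j,\alpha_j\ne0$ and with pre-activations pairwise separated for $\tau$. It is *generic* if the $2k$ numbers $\alpha_j,\beta_j$ are algebraically independent over $\mathbb Q$, which holds almost everywhere. We call $\tau$ a *mirror activation* if it is uncoupling and $\Gamma_\tau=\{t\mapsto\pm t\}$.

**Table 1:** Coupling width of a generic $k$-mixture $\sigma$ with trivial $\Gamma_\sigma$. Every listed $\tau$ is uncoupling and has the stated group (Anonymous, 2026, Theorem 1.8).

| $\tau$ | $\Gamma_\tau$ | $N(\sigma)$ |
|---|---|---|
| Exp | translations | at most $k+1$ |
| ReLU | scalings | at most $2k$ |
| GELU, SiLU, Softplus, Tanh, Sigmoid | $\pm1$ | $2^{2^{2k+O(\log k)}}$ |
| ELU, SELU | trivial | $\infty$ |

We first rewrite relations as a linear system with two unknowns and one equation per scale. Counting unknowns gives relations of doubly exponential width, and a halving argument shows that generic mixtures have no substantially shorter ones. We then transfer both bounds to equivariant networks. The last section before the conclusion treats general smooth activations.

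## 1 The Structure of Mixed Activations

This section establishes Table 1. We outline the main arguments here and give complete proofs in Appendix A.

### 1.1 Relations as Linear Equations

Adapting a term of Kůrková & Kainen (1994), we call $\sigma$ *recursive* if some non-trivial linear combination of neurons $\sigma(\omega t+b)$, with distinct $(\omega,b)$ and all $\omega>0$, is affine.

**Lemma 1.1.** *(i) If $\Gamma_\sigma$ is finite, every relation restricts to a one-dimensional relation of the same width.*

*(ii) If $\sigma$ is not recursive, then either $\Gamma_\sigma$ is trivial, or $\Gamma_\sigma$ consists of the identity and one reflection and $\sigma$ is uncoupling.*

Let $\sigma$ be a mixture of a mirror activation $\tau$. Then $\tau(\varepsilon t)\equiv\chi(\varepsilon)\tau(t)$ for $\varepsilon=\pm1$, with $\chi(\varepsilon)=\pm1$. Affine terms affect neither $\Gamma_\sigma$ nor the relations, so we assume all $\alpha_j>0$.

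Every non-constant one-dimensional pre-activation is uniquely $\varepsilon(t+y)/s$, with *scale* $s>0$, sign $\varepsilon$ and offset $y$. Let $K$ be the integral domain of finite sums $\sum a_yz^y$ with real coefficients and real exponents. We encode a finite combination
$$\sum_{s,\varepsilon,y}a(s,\varepsilon,y)\,\sigma\big(\varepsilon(t+y)/s\big)\qquad\text{by}\qquad u_{s,\varepsilon}=\chi(\varepsilon)\sum_ya(s,\varepsilon,y)z^y\in K.$$
The *size* $|u|$ is the total number of monomials in all the $u_{s,\varepsilon}$, which is the number of neurons used.

**Proposition 1.2.** *The combination encoded by $u$ is affine if and only if*
$$\sum_{j=1}^kc_j\big(z^{\beta_jr}\,u_{\alpha_jr,+}+z^{-\beta_jr}\,u_{\alpha_jr,-}\big)=0\qquad\text{for all }r>0.\tag{3}$$
*Moreover, $\sigma$ is not recursive.*

Solutions of (3) are always taken to be finitely supported. If $\Gamma_\sigma$ is trivial, then $N(\sigma)$ is the least size of a non-zero solution. Otherwise there is a solution of size two.

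### 1.2 The Coupling Width

The symmetry of $\tau$ is invisible in a trivial $\Gamma_\sigma$, but it is the reason that (3) has only one equation per scale.

**Theorem 1.3.** *A $k$-mixture $\sigma$ of a mirror activation is uncoupling if and only if $\Gamma_\sigma$ is non-trivial. If $\Gamma_\sigma$ is trivial, then*
$$N(\sigma)\le(M+1)\,k^M,\qquad M=\binom{2k-1}{k}.$$

We find a set of scales on which unknowns outnumber equations and apply Cramer's rule. This is a quantitative form of the counting argument by which Tamari (1957) obtained common multiples in group algebras. Our main result is that the enormous bound is close to the truth.

**Theorem 1.4.** *Let $\sigma$ be a generic $k$-mixture of a mirror activation, $k\ge2$. Then $\Gamma_\sigma$ is trivial and $N(\sigma)\ge2^k$. For $k\ge3$,*
$$\log_2N(\sigma)>\binom{2k-4}{k-1}\Big/\binom{k+2}{3}^2.\tag{4}$$
*Together with Theorem 1.3, this gives $\log_2\log_2N(\sigma)=2k+O(\log k)$.*

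For generic parameters, each equation of (3) has its own private variables. Sorting a solution by their exponents halves its size, at the price of giving up that one equation. If the abandoned equations are kept far apart, Macaulay's inequality shows that what remains still occupies about $4^k$ scales. We can therefore halve about $4^k$ times, up to polynomial factors. The halving step is in the spirit of Erschler's (2003) lower bounds for Følner sets in wreath products.

**Example 1.5.** For $k=20$, the right side of (4) is $8597496600/1540^2>3625$. A generic sum of twenty GELUs is thus not uncoupling, yet it has no relation of width below $10^{1091}$.

**Remark 1.6.** For fixed $n$, the set of $(\alpha,\beta)$ for which some non-zero $c_1,\dots,c_k$ admit a non-zero solution of size at most $n$ is semialgebraic, by Tarski–Seidenberg. A semialgebraic null set lies in a hypersurface. So (4) holds outside the zero set of a single non-zero polynomial, and in particular on an open dense set.

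**Proposition 1.7.** *The Exp, ReLU and ELU rows of Table 1 are correct.*

## 2 Equivariant Networks with Mixed Activations

An untied network would matter little if it could always be exchanged for a tied one of the same width. We therefore measure when this exchange first fails.

**Definition 2.1.** Let $\Gamma_\sigma$ be trivial. The *untying width* $N_{\rm eq}(\sigma)$ is the least $n$ such that some equivariant function, for some $G,\rho_{\rm in},\rho_{\rm out}$, is computed by a network of width $n$ but by no network of width at most $n$ satisfying (1).

**Theorem 2.2.** *Let $\sigma$ be a $k$-mixture of a mirror activation, with $\Gamma_\sigma$ trivial.*

1. *Every almost canonical equivariant network of width less than $N(\sigma)/2$ is layerwise. Hence $N_{\rm eq}(\sigma)\ge N(\sigma)/2$.*
2. *$N_{\rm eq}(\sigma)$ is finite, with a witness for $G=\{\pm1\}$ acting on $\mathbb R$. There is also a non-affine even or odd network $\mathbb R\to\mathbb R$ whose input weights are all positive.*
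3. *If $\sigma$ is generic, then $N_{\rm eq}(\sigma)\le(M+1)(2k+1)^M$, and so $\log_2\log_2N_{\rm eq}(\sigma)=2k+O(\log k)$.*

For the second part, unique factorization yields a reflection-symmetric set of neurons that satisfies exactly one relation. The function listing these neurons has odd minimal width, whereas (1) forces neurons to come in pairs.

**Remark 2.3.** For $\tau=\mathrm{Tanh}$ and positive $c_j,\alpha_j$, the activation $\sigma$ is a bounded, increasing, analytic sigmoid. The witness is then bounded, so it has $C=0$. Ordinary MLPs with such activations can thus be equivariant without having a layerwise realization (1) of the same width. This limits the class of activations to which the conjecture of Shahverdi et al. (2026) can apply.

## 3 General Smooth Activations

Mixtures may look like a special family. The next theorem shows that, recursive functions aside, they explain every failure of uncoupling for smooth activations.

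**Theorem 3.1.** *Let $\sigma\in C^\infty(\mathbb R)$ be non-recursive. Then $\sigma$ fails to be uncoupling if and only if $\Gamma_\sigma$ is trivial and $\sigma=\sigma_0+\nu$, where $\sigma_0$ is a mixture of a continuous mirror activation and $\nu$ is continuous and recursive.*

The hidden mirror activation has to be reconstructed from a relation. An averaging trick as in Hilbert's Theorem 90 supplies the parameters $c_j,\alpha_j,\beta_j$. We then solve (2) as a functional equation for $\tau$.

## 4 Conclusion, Limitations, & Outlook

Mixing removes the reflection from $\Gamma_\sigma$ without removing its consequences. They reappear as relations and as untied equivariant networks, generically at doubly exponential width. At any practical width, a generic mixture of twenty units behaves like an uncoupling activation, although it is not one.

Our bounds on $\log N(\sigma)$ differ by a factor polynomial in $k$, and the exact order remains open. Theorem 2.2 guarantees a saving of only one neuron, and we do not know the largest possible saving for generic mixtures. All results concern exact identities, so approximate relations may be much shorter. Theorem 3.1 does not classify recursive activations or control the growth of the two summands.

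## References

Agrawal, D. and Ostrowski, J. A classification of $G$-invariant shallow neural networks. *NeurIPS*, 2022.

Albertini, F., Sontag, E. D. and Maillot, V. Uniqueness of weights for neural networks. In *Artificial Neural Networks for Speech and Vision*, 1993.

Anonymous. Layerwise and exotic equivariance constraints in shallow neural networks. Submission to ICLR 2027, 2026.

Apicella, A., Isgrò, F. and Prevete, R. A simple and efficient architecture for trainable activation functions. *Neurocomputing* 370, 2019.

Bartholdi, L. Amenability of groups is characterized by Myhill's theorem (with an appendix by D. Kielak). *J. Eur. Math. Soc.* 21, 2019.

Erschler, A. On isoperimetric profiles of finitely generated groups. *Geom. Dedicata* 100, 2003.

Kohn, K., Marchetti, G. L., Massarenti, A. and Mella, M. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.

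Kůrková, V. and Kainen, P. C. Functionally equivalent feedforward neural networks. *Neural Computation* 6, 1994.

Macaulay, F. S. Some properties of enumeration in the theory of modular systems. *Proc. London Math. Soc.* 26, 1927.

Nathanson, M. B. and Ruzsa, I. Z. Polynomial growth of sumsets in abelian semigroups. *J. Théor. Nombres Bordeaux* 14, 2002.

Scardapane, S., Van Vaerenbergh, S., Totaro, S. and Uncini, A. Kafnets: Kernel-based non-parametric activation functions for neural networks. *Neural Networks* 110, 2019.

Shahverdi, V., Marchetti, G. L., Bökman, G. and Kohn, K. Identifiable equivariant networks are layerwise equivariant. *ICML*, 2026.

Sussmann, H. J. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.

Tamari, D. A refined classification of semi-groups leading to generalised polynomial rings with a generalized degree concept. *Proc. ICM 1954*, 1957.

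Theiss, M., Braun, L., Saxe, A. M. and Grant, E. Parameter symmetries determine representational geometry in overparameterized nonlinear networks. arXiv:2609.39078, 2026.

Vlačić, V. and Bölcskei, H. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.

Zhang, L. Linear independence of generalized neurons and related functions. arXiv:2410.03693, 2024.

## A Proofs

### A.1 Activation Functions

*Proof of Lemma 1.1.* (i) The finitely many affine functions $\ell_i-\gamma\circ\ell_j$, with $i\ne j$ and $\gamma\in\Gamma_\sigma$, are non-zero. Choose a point where none vanishes, and a line through it on which no $\ell_i$ is constant.

(ii) An increasing $\gamma\ne\mathrm{id}$ in $\Gamma_\sigma$ would make $\sigma$ recursive. A product of two decreasing maps is increasing, so $\Gamma_\sigma$ has at most one further element, a reflection $\iota$. Suppose that $\iota$ exists and that there is a relation, which by (i) we take to be one-dimensional. Replace each decreasing $\ell_i$ by $\iota\circ\ell_i$. This changes its neuron by a non-zero factor and an affine term. The resulting pre-activations are increasing and, by separation, distinct. So $\sigma$ is recursive, a contradiction. □

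*Proof of Proposition 1.2.* With $r_j=s/\alpha_j$,
$$\sigma\big(\varepsilon(t+y)/s\big)\equiv\chi(\varepsilon)\sum_jc_j\,\tau\big((t+y+\varepsilon\beta_jr_j)/r_j\big).$$
The functions $\tau((t+y')/r)$, $r>0$, are linearly independent modulo affine functions. In the combination encoded by $u$, the coefficient of such a function is the coefficient of $z^{y'}$ on the left of (3). This proves the equivalence.

Suppose $u$ vanishes at all scales below $s$, and let $\alpha_*=\max_j\alpha_j$. At $r=s/\alpha_*$, equation (3) reads
$$p(z)\,u_{s,+}+p(z^{-1})\,u_{s,-}=0,\qquad p=\sum_{j:\,\alpha_j=\alpha_*}c_jz^{\beta_jr}.\tag{5}$$
The $\beta_j$ in this sum are distinct, so $p\ne0$. Applied at the smallest scale of a non-zero solution, (5) shows that both signs occur. Hence $\sigma$ is not recursive. □

*Proof of Proposition 1.7.* For Exp, all translates of $\sigma$ lie in a space of dimension $k$.

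For ReLU, write $\sigma\equiv\sum_jc'_j|t-\kappa_j|$. Then $\sum_ic'_i\sigma(t+\kappa_i)\equiv\sum_{i,j}c'_ic'_j|t+\kappa_i-\kappa_j|$, and the right side is even. Subtracting the reflected identity gives a relation of width $2k$.

For ELU and SELU, genericity makes one $|\alpha_j|$ strictly largest. Take a one-dimensional relation and expand it in $\tau$. The $\tau$-neurons of largest absolute weight are the $\tau(\alpha_j\ell_i+\beta_j)$ for this $j$ and the steepest $\ell_i$. Their pre-activations are distinct, which contradicts the uncoupling of $\tau$. □

### A.2 Two Counting Facts

The *level* of $v\in\mathbb Z^k$ is its coordinate sum, and $\Delta_d$ is the set of points of $\mathbb Z_{\ge0}^k$ of level $d$. For $X\subset\mathbb Z^k$, put $\nabla X=X+\{e_1,\dots,e_k\}$.

We use **Macaulay's theorem** (Macaulay, 1927): *among subsets $X\subset\Delta_D$ of a given cardinality, $|\nabla X|$ is minimized by the set of lexicographically largest points.*

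**Lemma A.1.** *(i) Let $X\subset\Delta_d$ and $Y\subset\Delta_{d+1}$, with $w-e_j\in X$ whenever $w\in Y$ and $w_j\ge1$. Then $(d+1)|Y|\le(d+k)|X|$.*

*(ii) If $X\subset\mathbb Z^k$ lies in one level and $|X|\le\binom{d+k-1}{k-1}$, then $(d+1)|\nabla X|\ge(d+k)|X|$.*

*Proof.* Give the edge from $v\in\Delta_d$ to $v+e_j$ the weight $v_j+1$. The total weight is $d+k$ at each point of $\Delta_d$ and $d+1$ at each point of $\Delta_{d+1}$. Double counting gives (i), and it gives (ii) when $X\subset\Delta_d$.

For general $X$, translate it into some $\Delta_D$ with $D\ge d$. By Macaulay's theorem we may replace it by the $|X|$ lexicographically largest points. These lie in $(D-d)e_1+\Delta_d$, because $|X|\le|\Delta_d|$. Translating once more reduces to the first case. □

### A.3 The Upper Bound

*Proof of Theorem 1.3.* If $\Gamma_\sigma$ is non-trivial, then $\sigma$ is uncoupling by Proposition 1.2 and Lemma 1.1. It remains to construct a non-zero solution of (3) of the stated size.

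Write $\alpha^{-v}=\prod_j\alpha_j^{-v_j}$ and $\Sigma_d=\{\alpha^{-v}:v\in\Delta_d\}$. As in Nathanson & Ruzsa (2002), represent each element of $\Sigma_d$ by its lexicographically least $v\in\Delta_d$. If $w$ is a representative and $w_j\ge1$, then so is $w-e_j$. Lemma A.1(i) with $d=k-1$ gives
$$|\Sigma_k|\le\tfrac{2k-1}{k}\,|\Sigma_{k-1}|<2|\Sigma_{k-1}|.$$

Allow non-zero unknowns only at scales in $\Sigma_{k-1}$. Then only the equations with $r\in\Sigma_k$ matter. Their matrix has more columns than rows, its rank $\rho$ is at most $|\Delta_k|=M$, and each column contains $k$ monomials in total.

Take a non-singular $\rho\times\rho$ submatrix and adjoin one more column. The signed maximal minors form a non-zero solution of these $\rho$ rows, and hence of all rows. There are $\rho+1$ minors, each with at most $k^\rho$ monomials. □

### A.4 The Lower Bound

*Proof of Theorem 1.4.* We bound the size of an arbitrary non-zero solution of (3). The following reductions do not increase it.

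Each equation involves scales from just one coset of the multiplicative group generated by the $\alpha_j$. Keep one coset on which the solution is non-zero, and rescale $t$ so that it is the group itself. By genericity the scales are then uniquely of the form $\alpha^{-v}$, $v\in\mathbb Z^k$, and we index the unknowns by $v$. The equation at $r=\alpha^{-w}$ becomes
$$E_w:\qquad\sum_{j=1}^kc_j\big(z_{w,j}\,u_{w-e_j,+}+z_{w,j}^{-1}\,u_{w-e_j,-}\big)=0,\qquad z_{w,j}=z^{\beta_j\alpha^{-w}}.$$
Each $E_w$ involves just one level of $v$, so we keep one level on which the solution is non-zero. All points $w$ below lie in the next level.

By genericity, the numbers $\beta_j\alpha^{-w}$ are linearly independent over $\mathbb Q$. Sort the monomials of the solution by the coset of their exponent modulo the additive group generated by these numbers. Each part is a solution. Keep a non-zero part and multiply it by a suitable monomial. Now all unknowns are Laurent polynomials in the *independent* variables $z_{w,j}$, and the coefficients of $E_w$ involve only the block $z_{w,1},\dots,z_{w,k}$.

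For a finite set $Z$, a *$Z$-solution* is a non-zero finitely supported family $u$ of such polynomials that satisfies $E_w$ for all $w\notin Z$. Let $X(u)$ be the set of $v$ with $(u_{v,+},u_{v,-})\ne0$.

**Claim 1.** *If $u$ is a $Z$-solution and $w\in\nabla X(u)\setminus Z$, then there is a $(Z\cup\{w\})$-solution of size at most $|u|/2$.*

Write $u=\sum_\mu\mu\,u^{(\mu)}$, where $\mu$ runs over the monomials in block $w$ and each $u^{(\mu)}$ is free of that block. Then $|u|=\sum_\mu|u^{(\mu)}|$. The block occurs in no other equation, so every non-zero $u^{(\mu)}$ is a $(Z\cup\{w\})$-solution.

Suppose only one $u^{(\mu)}$ is non-zero. Then it satisfies $E_w$ as well. The $2k$ monomials $z_{w,j}^{\pm1}$ are distinct, so all $u_{w-e_j,\pm}$ vanish. This contradicts $w\in\nabla X(u)$. Hence there are at least two non-zero parts, and the smallest one proves the claim.

We always have $|\nabla X(u)|\ge k$, so Claim 1 can be applied $k$ times starting from $Z=\emptyset$. Every non-zero solution therefore has size at least $2^k>2$. It follows that $\Gamma_\sigma$ is trivial and $N(\sigma)\ge2^k$.

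Now let $k\ge3$ and $B=\binom{2k-4}{k-1}$. Call $Z$ *sparse* if its points have pairwise $\ell^1$-distance greater than $6$.

**Claim 2.** *If $Z$ is sparse and $u$ is a $Z$-solution, then $|X(u)|>B$.*

We first show that some non-empty $X\subset X(u)$ satisfies
$$|\nabla X\setminus Z|<2|X|.\tag{6}$$
Otherwise, Hall's theorem matches the unknowns indexed by $X(u)\times\{\pm\}$ to distinct equations $E_w$, $w\notin Z$, in which they occur. Consider the determinant of this square system. Each non-zero term contains one factor $z_{w,j}^\varepsilon$ for every row $w$, and that factor identifies the column $(w-e_j,\varepsilon)$. So no two terms cancel, and the matching supplies at least one term. The determinant is non-zero, which forces $u=0$, a contradiction.

Take an inclusion-minimal non-empty $X\subset X(u)$ satisfying (6), and let $v\in X$. Minimality gives $|\nabla(X\setminus\{v\})\setminus Z|\ge2|X|-2$. Hence at most one of the $k$ points $v+e_j$ lies outside $Z\cup\nabla(X\setminus\{v\})$. By sparsity, at most one lies in $Z$. For each of the remaining indices $j$, at least $k-2$ in number, $X$ contains a point $v+e_j-e_i$ with $i\ne j$. Different $j$ give different points. Counting $v$ itself, $X$ has at least $k-1$ points within distance $2$ of $v$.

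Every $w\in Z\cap\nabla X$ therefore has at least $k-1$ points of $X$ within distance $3$. These balls are disjoint by sparsity, so $|Z\cap\nabla X|\le|X|/(k-1)$. With (6) we obtain
$$|\nabla X|<\Big(2+\frac1{k-1}\Big)|X|.$$
If $|X|\le B$, then Lemma A.1(ii) with $d=k-3$ gives $|\nabla X|\ge\big(2+\frac1{k-2}\big)|X|$. So $|X|>B$, proving the claim.

**Iteration.** Two points of one level at distance at most $6$ differ by an element of $\Delta_3-\Delta_3$. This set has at most $L=\binom{k+2}{3}^2$ elements. Suppose that $u$ is a $Z$-solution with $Z$ sparse and $|Z|\le B/L$. By Claim 2,
$$|\nabla X(u)|\ge|X(u)|>B\ge L|Z|.$$
Some $w\in\nabla X(u)$ is thus at distance greater than $6$ from all of $Z$. Claim 1 halves the size, and $Z\cup\{w\}$ is still sparse. Starting from $Z=\emptyset$, we can do this $\lfloor B/L\rfloor+1$ times, and the final size is at least one. This proves (4).

Finally, $B/L=\Theta(4^kk^{-13/2})$ and $M=\Theta(4^kk^{-1/2})$, which gives the asymptotic statement. □

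### A.5 Equivariant Networks

*Proof of Theorem 2.2.* **Part 1.** Fix $g$. The identity $f(\rho_{\rm in}(g)x)-\rho_{\rm out}(g)f(x)=0$ involves at most $2n<N(\sigma)$ distinct non-constant pre-activations. After collecting equal ones, every coefficient must vanish, and then so must the affine part. Each of the two networks has distinct pre-activations and non-zero output columns. Hence a unique permutation $\pi(g)$ matches their pre-activations, and (1) holds. Uniqueness makes $\pi$ a homomorphism. Deleting and merging neurons makes any network almost canonical without increasing its width, so the bound on $N_{\rm eq}$ follows.

**Part 2.** By Appendix A.3, there is an inclusion-minimal set of scales $\Sigma\subset\Sigma_{k-1}$ that supports a non-zero solution. Let $K_0\subset K$ be the real algebra generated by the $z^{\pm\beta_jr}$ with $r\in\Sigma_k$. Finitely generated subgroups of $\mathbb R$ are free, so $K_0$ is a Laurent polynomial ring. It is a unique factorization domain whose units are the non-zero multiples of monomials.

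Let $s=\min\Sigma$. By minimality, a solution supported on $\Sigma$ is determined by $(u_{s,+},u_{s,-})$, and by (5) this pair lies on a line. The solution space over the fraction field is therefore one-dimensional. So the solutions over $K_0$ are the multiples of one solution $u$ whose entries have no common factor.

Let $S$ be the set of triples $(s,\varepsilon,y)$ occurring in $u$. Any linear dependency modulo affine functions among these neurons is encoded by $qu$ for some $q\in K_0$. Comparing the largest and smallest exponents in a non-zero entry shows that $q$ is constant. The neurons in $S$ thus span a space of dimension $n=|S|-1$ modulo affine functions.

The family $u^*_{s,\varepsilon}(z)=u_{s,-\varepsilon}(z^{-1})$ also solves (3) and has no common factor, so it is a unit times $u$. After translating $t$, the set $S$ is therefore invariant under $(s,\varepsilon,y)\mapsto(s,-\varepsilon,-y)$, which is the effect of $t\mapsto-t$. This involution has no fixed point, so $n$ is odd.

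Let $f:\mathbb R\to\mathbb R^S$ list the neurons in $S$. It is equivariant when $-1$ acts on the output by the involution. Dropping one neuron and recovering it from the relation gives a network of width $n$. By dimension, every network for $f$ has at least $n$ non-constant neurons. One of width at most $n$ therefore has exactly $n$ input weights, all non-zero. The condition $-W=\pi(-1)W$ in (1) would make $n$ even. Hence $N_{\rm eq}(\sigma)\le n$.

Now split the relation by sign as $f_++f_-\equiv0$. Reflection maps the relation to $\pm$ itself, so $f_+(-t)\equiv\pm f_+(t)$. After an affine correction, $f_+$ is even or odd. It has positive weights, it is non-empty by (5), and it is non-affine because $\sigma$ is not recursive.

**Part 3.** For generic $\sigma$, the ring $K_0$ has $M$ blocks of $k$ independent variables. Cramer's rule on $\Sigma$ gives a non-zero multiple $qu$ with at most $M+1$ non-zero entries, each a signed minor. A row contributes one factor $z_{w,j}^{\pm1}$ to each term of a minor. So all exponent vectors lie in a product $\Pi$ of $M$ cross-polytopes, which has $(2k+1)^M$ lattice points. Newton polytopes add under multiplication, so the exponents of each entry of $u$ lie in a lattice translate of $\Pi$. Thus $|S|\le(M+1)(2k+1)^M$. The asymptotic statement follows from Part 1 and Theorem 1.4. □

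### A.6 Smooth Activations

Let $\mathcal R$ be the algebra of operators $Pf(t)=\sum_ia_if(\omega_it+b_i)$, $\omega_i>0$, on $C(\mathbb R)$. It is isomorphic to the real group algebra of the increasing affine maps. Ordering these maps by their values at large $t$ is compatible with composition on both sides, so comparing leading terms shows that $\mathcal R$ has no zero divisors. The group is solvable, hence amenable.

We use **Tamari's theorem** (Tamari, 1957; see Bartholdi, 2019): *if the group algebra of an amenable group has no zero divisors, then any two non-zero elements have a non-zero common left multiple and a non-zero common right multiple.*

Finite differences annihilate polynomials. So $f$ is recursive exactly when $Pf=0$ for some $P\ne0$, and all polynomials are recursive. Taking common left multiples shows that the recursive functions form an $\mathcal R$-submodule of $C(\mathbb R)$. Write $\sim$ for equality modulo this submodule. If $Pf\sim0$ and $P\neq0$, then $f\sim0$.

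Put $\check f(t)=f(-t)$, and let $\check P$ be $P$ with every $b_i$ negated. Then $P\mapsto\check P$ is an automorphism, $(Pf)^{\vee}=\check P\check f$, and reflection preserves $\sim$.

**Lemma A.2.** *For non-zero $Q\in\mathcal R$ and $g\in C^\infty(\mathbb R)$, there is a continuous $f$ such that $Qf-g$ is a polynomial.*

*Proof.* After rescaling the argument of $f$, the largest weight in $Q$ is $1$. Then $(Qf)^{(n)}=(Q_0+Q_n')f^{(n)}$. Here $Q_0\ne0$ collects the terms of weight $1$, and $Q'_n$ collects the others, with $a_i$ replaced by $a_i\omega_i^n$. Let $\omega\in(0,1)$ bound those other weights, let $b=\max|b_i|$, and let $\|\cdot\|_r$ be the supremum norm on $[-r,r]$.

We first construct a right inverse $E$ of $Q_0$. With a fixed continuous cutoff, split $h=h_++h_-$, with supports in $[-1,\infty)$ and $(-\infty,1]$. Factor out the term with the largest shift to write $Q_0=aT(1-D)$, where $T$ is a translation and $D$ combines operators $h(t)\mapsto h(t-\delta)$ with $\delta>0$. The sum $\sum_{i\ge0}D^i(aT)^{-1}h_+$ is locally finite, and $Q_0$ maps it to $h_+$. Treat $h_-$ in the same way using the smallest shift. This defines a linear $E$ with $\|Eh\|_r\le C_r\|h\|_{r+b}$ for $r\ge1$.

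The operator $H=Q'_nE$ satisfies
$$\|Hh\|_r\le C'_r\,\omega^n\,\|h\|_{\phi(r)},\qquad\phi(r)=\omega r+2b+1,$$
with $C'_r$ independent of $n$. Fix $r_0$ above the fixed point of $\phi$, and then choose $n$ with $C'_{r_0}\omega^n\le1/2$. So $H$ contracts $\|\cdot\|_{r_0}$. Finitely many applications of $\phi$ bring any $r$ below $r_0$. Hence $h=\sum_{i\ge0}(-H)^ig^{(n)}$ converges locally uniformly, and $(Q_0+Q'_n)Eh=h+Hh=g^{(n)}$. Take $f$ to be an $n$-fold primitive of $Eh$. □

*Proof of Theorem 3.1.* Suppose that $\Gamma_\sigma$ is trivial and $\sigma\sim Q\tau$, where $Q\ne0$ and $\check\tau\equiv\chi\tau$. Choose $U,V\ne0$ with $UQ=\chi V\check Q$. Then $U\sigma-V\check\sigma\sim0$, so $PU\sigma=PV\check\sigma$ for some $P\ne0$. The two sides have weights of opposite signs, so this is a relation.

Conversely, suppose that $\sigma$ is not uncoupling. By Lemma 1.1, $\Gamma_\sigma$ is trivial and there is a one-dimensional relation $U\sigma\equiv V\check\sigma$. Both $U$ and $V$ are non-zero, since $\sigma$ is not recursive.

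Choose $Y_1,Y_2\ne0$ with $UY_1=VY_2$. Lemma A.2 gives a function $\eta$ with $Y_1\eta\sim\sigma$, and $\eta\not\sim0$. From $VY_2\eta\sim U\sigma\sim V\check\sigma$ we get $Y_2\eta\sim\check\sigma$. The reflected relation $\check U\check\sigma\sim\check V\sigma$ now gives $(\check UY_2-\check VY_1)\eta\sim0$. Hence $\check UY_2=\check VY_1$, that is, $U\check Y_2=V\check Y_1$.

For any translation $T$, the operator $Q=Y_1T+\check Y_2\check T$ therefore satisfies $UQ=V\check Q$. We can arrange $Q\ne0$: if $T=1$ gives zero, then any other $T$ gives $Y_1(T-\check T)\ne0$. Use Lemma A.2 again to solve $Q\tau_0\sim\sigma$. Then
$$V\check Q\check\tau_0\sim V\check\sigma\sim U\sigma\sim UQ\tau_0=V\check Q\tau_0,$$
so $\check\tau_0\sim\tau_0$. The even function $\tau=(\tau_0+\check\tau_0)/2$ thus satisfies $\sigma\sim Q\tau$. It is not recursive, so it is a mirror activation by Lemma 1.1(ii). Take $\sigma_0=Q\tau$ and $\nu=\sigma-\sigma_0$. □
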